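# Steering diffusion models with approximately low-rank rewards: the price of one negative eigenvalue

Claude

*Autonomous unpublished manuscript*

## Abstract

Steering a diffusion model means sampling from $p^\star(x)\propto p(x)e^{\mathbf r(x)}$ using the scores of $p$. Moitra, Risteski and Rohatgi showed that low-rank positive semidefinite quadratic rewards can be handled in time polynomial in their norm, and that rank-one negative semidefinite rewards of exponential norm are NP-hard. They asked whether the structural conditions that make Ising models tractable extend to general base distributions.

We answer this for rewards of approximately low rank, whose spectrum is a narrow bulk plus $O(1)$ outliers, over bases whose denoising posteriors have bounded covariance. Positive outliers cost polynomial time. We prove that one negative outlier $-\lambda$ forces $e^{\Omega(\lambda)}$ score queries, and $e^{\Omega(\sqrt\lambda)}$ queries for bases on the hypercube. These bounds are unconditional and hold with exact real-valued scores. We give algorithms matching both exponents up to constant factors. We also show that steering is NP-hard for a reward with polynomial entries that is within $d^{-1+\alpha}$ of rank one in trace norm, although the negated reward is tractable.

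## 1 Introduction

A pre-trained diffusion model gives access to a base distribution $p$ on $\mathbb R^d$ through its scores. Many uses of such a model, including posterior inference from noisy linear measurements, require a sample from a quadratic tilt

$$p^\star(x)\propto p(x)\exp\left(\tfrac12x^\top Jx+b^\top x\right).$$

Moitra, Risteski and Rohatgi [MRR26a] studied how the cost of this task depends on the rank and sign of $J$. They gave an algorithm for $J\succeq0$ of constant rank and proved NP-hardness for $J\preceq0$ of rank one. Their algorithm is polynomial in $\|J\|$, while their hard instances have exponentially large norm. As they point out, the two results leave open whether the sign matters at a common scale.

When $p$ is uniform on the hypercube, $p^\star$ is an Ising model, and exact low rank is unnecessary. Koehler, Lee and Risteski [KLR22] allow a narrow bulk of eigenvalues together with $O(1)$ outliers. Their running time is polynomial in the positive outliers and exponential in the negative ones. How much of this survives for a general base, and is the exponential necessary?

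The question needs a normalization of the base, because rescaling $x$ makes any spectrum narrow. We call $p$ *regular* if all its denoising posteriors have covariance $O(1)$. This is a uniform bound on the susceptibility used by Bruna and Han [BH24]. It holds for product measures on $[-1,1]^d$, strongly log-concave measures and high-temperature Ising models.

### 1.1 Contributions

Fix a sufficiently small positive bulk width. We determine the worst-case cost of an outlier of size $\lambda$, up to polynomial factors and constants in the exponent.

| Regular base on | Outlier $+\lambda$ | Outlier $-\lambda$ | Outlier $-\lambda$ has polynomial cost iff |
|---|---|---|---|
| $\mathbb R^d$ | polynomial | $e^{\Theta(\lambda)}$ | $\lambda=O(\log d)$ |
| $\{\pm1\}^d$ | polynomial | $e^{\Theta(\sqrt\lambda)}$ | $\lambda=O(\log^2d)$ |

The entries for positive outliers follow from known arguments (Section 3). Our results concern negative outliers.

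**One negative outlier of polynomial size is NP-hard (Section 4).** Hardness holds for $J=B-d\,\mathbf 1\mathbf 1^\top$, where $B\preceq0$ has trace norm at most $d^{-1+\alpha}$, for any fixed $\alpha>0$. The base is regular and has closed-form scores. On the same base, $B$ and $-J$ are both tractable. Thus the sign matters at polynomial norm, even with exact scores.

**One negative outlier requires exponentially many exact queries (Section 5).** If the bulk lies in $[-\epsilon,0]$, we prove lower bounds of $e^{\Omega(\epsilon\lambda)}/d$ in general and $e^{\Omega(\epsilon\sqrt\lambda)}/d$ on the hypercube. They apply to randomized adaptive algorithms with unlimited computation and Wasserstein error as large as $\sqrt d/12$.

**Both rates in $\lambda$ are optimal (Section 6).** In $\mathbb R^d$, the rejection argument of [KLR22] matches our lower bound. On the hypercube we reduce its exponent from $\lambda$ to $\sqrt\lambda$. The main step is a small-ball lower bound that assumes only bounded covariance under external fields (Lemma 6.2).

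Our lower bounds use a nonzero bulk. They do not decide the case of rank exactly one with exact scores; Remark 4.3 states what they imply at rank one.

### 1.2 Related work

Gupta et al. [GJP+24] and Bruna and Han [BH24] prove conditional hardness of posterior sampling with high-rank measurements. Rank-one hardness at exponential norm is due to [KLR22, MRR26a]. The follow-up [MRR26b] uses linear tilts as a primitive for convex low-dimensional rewards, and also studies Wasserstein regularization. The query lower bounds of Xun and Price [XP26] and Liu [Liu26] concern sampling the base itself, and rely on inexact scores or finite transcripts.

For Ising models, a narrow spectrum implies tractability [BB19, EKZ22], and [BH24] gives an analogue for score oracles. Large negative outliers are tractable for Ising models when the eigenvector is constant [AKV24] or sufficiently delocalized [MS25]. Our hypercube instances use the constant eigenvector. So the guarantee of [AKV24], which is independent of the size of the outlier, does not extend to regular bases.

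Several ideas in our proofs come from earlier work. Doron-Arad, Kulik and Shachnai [DKS24] hide a hard problem in one level set of a linear function, in the setting of matroids. Our MAX-CUT encoding and rounding follow [MRR26a]. We reduce score queries to the bilinear queries of [RWZ20], and handle adaptivity by Gaussian conditioning, as in [SER18]. The variational function in Section 6 comes from [KLR22], and [MS25] computes its Hessian for product measures. Our bound on its error resembles Gurvits's capacity inequalities [Gur08] and uses the Gaussian observations of stochastic localization [Eld13].

## 2 Preliminaries and notation

**Notation.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, $d_H$ for Hamming distance and $W_2$ for Wasserstein-2 distance. For $v\in\mathbb R^d$ and $t\ge0$, define

$$p_{v,t}(dx)\propto e^{\langle v,x\rangle-t|x|^2/2}\,p(dx),\qquad p_v:=p_{v,0}.$$

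**Formal setting.** As in [MRR26a], $p$ is supported in the ball of radius $C\ge1$. For any $\sigma\in(0,1)$ and $y\in\mathbb R^d$, the oracle returns the exact score at $y$ of $\sqrt{1-\sigma^2}X+\sigma\xi$, where $X\sim p$ and $\xi\sim\mathcal N(0,I)$. By Tweedie's formula, this score is

$$\frac{\sqrt{1-\sigma^2}\;\mathbb E_{p_{v,t}}[x]-y}{\sigma^2},\qquad\text{where } v=\frac{\sqrt{1-\sigma^2}}{\sigma^2}\,y,\quad t=\frac{1-\sigma^2}{\sigma^2}.$$

A score query is therefore equivalent to a query for the mean of $p_{v,t}$, for any $v$ and any $t>0$.

**Definition 2.1.** For $\chi\ge1$, a distribution $p$ is *$\chi$-regular* if $\operatorname{Cov}(p_{v,t})\preceq\chi I$ for all $v\in\mathbb R^d$ and $t\ge0$.

A *tilt sampler* for a distribution $\mu$ on the ball takes $v$ and $\eta>0$, and returns a point of the ball whose law is within $\eta$ of $\mu_v$ in $W_2$.

**Theorem 2.2** ([MRR26a, Theorem 3.2, Lemma 5.6, Theorem 5.2], building on [CCL+23]).

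1. A score oracle for $\mu$ gives a tilt sampler running in time $\operatorname{poly}(d,C,1/\eta)$.
2. Given a tilt sampler, one can estimate $\mathbb E_\mu e^{\langle v,x\rangle}$ within a factor $1\pm\eta$, with probability $1-\delta$, at cost $\operatorname{poly}(d,C,|v|,1/\eta,\log(1/\delta))$.
3. Given a tilt sampler and $L_+\in\mathbb R^{r\times d}$ with $r$ fixed, one can sample from the law proportional to $e^{|L_+x|^2/2}\mu$, with $W_2$ error $\eta$, at cost $\operatorname{poly}(d,C,\|L_+\|,1/\eta)$.

The algorithms for parts 2 and 3 access the base only through a tilt sampler. "Cost" bounds their own running time, and the tilt norm and inverse accuracy of each call.

We also use the Brascamp–Lieb inequality [BL76]. If a density $e^{-U}$ on a convex set has $\nabla^2U\succeq aI$, then $\operatorname{Var}(f)\le a^{-1}\mathbb E|\nabla f|^2$.

## 3 Steering with a narrow bulk and positive outliers is tractable

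In this section we record the positive result against which the lower bounds should be compared.

**Theorem 3.1.** Fix $r$ and $\chi$. Let $p$ be $\chi$-regular, and let $J=B+L_+^\top L_+$, where $B$ is symmetric, $\|B\|\le1/(4\chi)$ and $L_+\in\mathbb R^{r\times d}$. Then $p^\star$ can be sampled with $W_2$ error $\eta$ in time $\operatorname{poly}(d,C,\|L_+\|,|b|,1/\eta)$.

The bulk can be absorbed into the base by the argument of [BB19, BH24], which we include in Appendix A.

**Lemma 3.2.** Let $p$ and $B$ be as above, and let $\mu\propto e^{x^\top Bx/2}p$. Then $\operatorname{Cov}(\mu_v)\preceq2\chi I$ for all $v$. Given the score oracle of $p$, there is a tilt sampler for $\mu$ running in time $\operatorname{poly}(d,C,1/\eta)$.

**Proof of Theorem 3.1.** Apply part 3 of Theorem 2.2 to $\mu_b$. ∎

## 4 Steering with one negative outlier is NP-hard

In this section we show that Theorem 3.1 fails when the outlier changes sign.

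**Theorem 4.1.** Fix $\alpha\in(0,1)$. Suppose a randomized $\operatorname{poly}(d)$-time algorithm samples $p^\star$ with $W_2$ error $1/4$ whenever $p$ is a 4-regular distribution on $\{\pm1\}^d$, $b=0$, and

$$J=B-d\,\mathbf 1\mathbf 1^\top,\qquad B\preceq0,\qquad\operatorname{Tr}(-B)\le d^{-1+\alpha}.$$

Then $\mathrm{NP}\subseteq\mathrm{BPP}$.

Call a vertex *odd* if $\prod_ix_i=-1$, and *even* otherwise. The key observation is that a regular distribution can have arbitrary structure on the even vertices.

**Lemma 4.2.** If $w:\{\pm1\}^d\to[0,1]$ equals 1 on every odd vertex, then $p\propto w$ is 4-regular.

*Proof.* The parameter $t$ has no effect on the hypercube. Fix $v$ and let $\pi\propto e^{\langle v,x\rangle}$, a product measure. Let $q_i\le1/2$ be the probability under $\pi$ of the less likely value of $x_i$, and let $q=\max_iq_i$. Then $\operatorname{Cov}(\pi)\preceq4qI$.

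Condition on all coordinates except one attaining the maximum. The vertex is then odd with probability at least $q$. Hence $\mathbb E_\pi w\ge q$, and so $p_v\le\pi/q$ pointwise. For $f(x)=\langle a,x\rangle$ with $|a|=1$,

$$\operatorname{Var}_{p_v}(f)\le\mathbb E_{p_v}(f-\mathbb E_\pi f)^2\le\operatorname{Var}_\pi(f)/q\le4.\qquad∎$$

If $4\mid d$, every vertex with $\sum_ix_i=0$ is even. Odd vertices therefore have $|\sum_ix_i|\ge2$, and a large negative outlier in direction $\mathbf 1$ removes them.

**Proof of Theorem 4.1.** Take an instance of MAX-CUT and double its vertex set by adding isolated vertices. The resulting graph $([n],\mathcal E)$ has a maximum cut that is a bisection. We may assume $n\ge4$.

Set $k=n^{\lceil4/\alpha\rceil}$ and $d=nk$. Both $n$ and $k$ are even. Split the coordinates into $n$ blocks of size $k$. Let $p$ be uniform on the union of the odd vertices and the vertices that are constant on each block. By Lemma 4.2, $p$ is 4-regular.

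Block-constant vertices are even, so the Laplace transform of $p$ is proportional to

$$\frac12\Big(\prod_{i=1}^d2\cosh v_i-\prod_{i=1}^d2\sinh v_i\Big)+\prod_{j=1}^n2\cosh\Big(\sum_{i\in\text{block }j}v_i\Big).$$

Its logarithmic gradient is the mean of $p_v$, so the score oracle can be simulated in polynomial time. (The first term can also be evaluated without subtraction, by a recursion that tracks parity.)

Let $a_j(x)$ be the average of $x$ over block $j$, and define $B$ by

$$x^\top Bx=-n\sum_{ij\in\mathcal E}\big(a_i(x)+a_j(x)\big)^2.$$

Then $B\preceq0$ and $\operatorname{Tr}(-B)=2n|\mathcal E|/k\le n^4/d\le d^{-1+\alpha}$.

Give each point of the support the weight $e^{x^\top Jx/2}$. Let $U$ be the number of edges left uncut by a maximum cut.

- A block-constant vertex encoding an optimal bisection has weight $e^{-2nU}\ge e^{-n^3}\ge e^{-d/4}$.
- Block-constant vertices encoding suboptimal cuts have total weight at most $2^ne^{-2n(U+1)}$.
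- Odd vertices have total weight at most $2^de^{-2d}$.

So a sample of $p^\star$ encodes a maximum cut except with probability $2^ne^{-2n}+e^{-d}<0.01$. Couple it optimally with the output of the algorithm. By Markov's inequality, their distance is less than 1 with probability at least $15/16$, and then their signs agree. We obtain a maximum cut with probability greater than $0.9$. ∎

In this construction $\|B\|\le n^3/k\le1/16$. Theorem 3.1 therefore handles both $B$ and $-J$ in polynomial time.

**Remark 4.3.** By Lemma 3.2, the distribution $\mu\propto e^{x^\top Bx/2}p$ has a polynomial-time tilt sampler. The target is an exactly rank-one tilt of $\mu$ with polynomial entries. So unless $\mathrm{NP}\subseteq\mathrm{BPP}$, part 3 of Theorem 2.2 has no analogue for the negative sign, even when $r=1$.

## 5 Steering with one negative outlier needs exponentially many queries

In this section we remove the complexity assumption and obtain the optimal dependence on $\lambda$.

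**Theorem 5.1.** Let $0<\epsilon\le1/16$, and let $m\ge200/\epsilon$ be an even integer. Consider either of the following settings.

- **(a)** $d=2m+1$, $\lambda\ge18m$, and bases are supported in the ball of radius $4\sqrt d$.
- **(b)** $d=2m$, $\lambda\ge4m^2$, and bases are supported on $\{\pm1\}^d$.

There is a matrix $J\preceq0$, with one eigenvalue $-\lambda$ and all others in $\{-\epsilon,0\}$, such that the following holds with $b=0$. If a randomized adaptive algorithm makes at most $N$ exact score queries and samples $p^\star$ with $W_2$ error $\sqrt d/12$ for every 4-regular base, then

$$N\ge\frac{e^{\epsilon m/48}}{5d}.$$

For fixed $\epsilon$, taking $m$ as large as possible gives $e^{\Omega(\lambda)}$ in (a) and $e^{\Omega(\sqrt\lambda)}$ in (b). Appending constant coordinates extends these bounds to every larger dimension, at $W_2$ error 1. The cost is therefore superpolynomial once $\lambda=\omega(\log d)$, or $\lambda=\omega(\log^2d)$ on the hypercube.

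The base will contain a rare component whose weights form a matrix $W$. The outlier uncovers this component, and the bulk selects its diagonal, which has a single nonzero entry. Score queries reveal only bilinear measurements of $W$, and noise off the diagonal makes that entry hard to locate.

### 5.1 Finding a diagonal entry with bilinear queries

**Lemma 5.2.** Let $\Gamma$ be an $M\times M$ matrix with zero diagonal and independent standard Gaussian entries elsewhere. Let $i^\star$ be independent and uniform in $[M]$, and set

$$Y=\Gamma+\beta e_{i^\star}e_{i^\star}^\top,\qquad\beta=2M^{-2}.$$

An algorithm making at most $n$ adaptive exact queries of the form $a^\top Ya'$ outputs $i^\star$ with probability at most $(2n+2)/M$.

*Proof.* We may fix the internal randomness of the algorithm. Write a query as $\langle Q,Y\rangle$ with $Q=aa'^\top$. For any matrix $Q$, let $Q^\circ$ be its off-diagonal part. Say that a set of queries *exposes* $i$ if its span contains a matrix $Q$ with $|Q_{ii}|>M\|Q^\circ\|_F$.

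*Any $n$ queries expose at most $2n$ indices.* Suppose $\ell$ indices are exposed. For each such $i$, choose $Q^{(i)}$ in the span with $Q^{(i)}_{ii}=1$ and off-diagonal Frobenius norm less than $1/M$. Let $Q=\sum_i\tau_iQ^{(i)}$, where the $\tau_i$ are independent uniform signs. Then $\|Q^\circ\|_F<1$.

Given the other signs, at least one value of $\tau_i$ makes $|Q_{ii}|\ge1$. So for some choice of signs, at least $\ell/2$ diagonal entries have magnitude at least 1. The corresponding principal submatrix is invertible, since its off-diagonal part has norm less than 1. Every matrix in the span has rank at most $n$, so $\ell\le2n$.

*An index is nearly invisible until it is exposed.* Fix $i$, and stop the algorithm just before any query that would expose $i$. Let $P_0$ and $P_i$ be the laws of the stopped transcript on inputs $\Gamma$ and $\Gamma+\beta e_ie_i^\top$.

Apply Gram–Schmidt to the off-diagonal parts, performing the same operations on the full matrices. This gives equivalent queries $\tilde Q_k$ whose nonzero off-diagonal parts are orthonormal. If $\tilde Q_k^\circ=0$, then $(\tilde Q_k)_{ii}=0$ because $i$ is not exposed. Such a query has answer zero under both laws, and we discard it.

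For the remaining queries put $\theta_k=(\tilde Q_k)_{ii}$. Given the earlier answers, the component of $\Gamma$ orthogonal to the earlier queries is still standard Gaussian. Hence the next answer is $\mathcal N(0,1)$ under $P_0$ and $\mathcal N(\beta\theta_k,1)$ under $P_i$.

The matrix $\sum_k\theta_k\tilde Q_k$ has $(i,i)$ entry $|\theta|^2$ and off-diagonal norm $|\theta|$. Since $i$ is not exposed, $|\theta|\le M$ on every transcript. The chain rule and Pinsker's inequality give

$$\mathrm{KL}(P_i\|P_0)\le\beta^2M^2/2=2/M^2,\qquad\mathrm{TV}(P_i,P_0)\le1/M.$$

Let $\mathcal A_i$ be the event that the algorithm exposes or outputs $i$. This event is determined by the stopped transcript. On input $\Gamma$, at most $2n+1$ of the events $\mathcal A_i$ occur. The success probability is thus at most

$$\frac1M\sum_iP_i(\mathcal A_i)\le\frac1M\sum_iP_0(\mathcal A_i)+\frac1M\le\frac{2n+2}M.\qquad∎$$

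### 5.2 The hard instances

Set $M=\lfloor e^{\epsilon m/48}\rfloor\ge64$. Choose $c_1,\dots,c_M\in\{\pm1\}^m$, each with coordinate sum zero, such that

$$|c_i-c_j|^2\ge m\qquad(i\ne j).$$

Such vectors exist. Take $c_i=(\omega_i,-\omega_i)$ with independent uniform $\omega_i\in\{\pm1\}^{m/2}$. By Hoeffding's inequality a given pair fails with probability at most $e^{-m/16}$, and $M^2e^{-m/16}<1$.

Write $z=(x',x'')\in\mathbb R^m\times\mathbb R^m$ and $c_{ij}=(c_i,c_j)$. Call an $M\times M$ matrix $W$ *admissible* if its entries are nonnegative and sum to at most 1.

**Setting (a).** Points are $x=(z,y)$ with $y\in\mathbb R$. Let $\gamma_i$ be the restriction of $\mathcal N(c_i,I_m)$ to the ball of radius $4\sqrt m$ about the origin, without renormalization. Define $\gamma_0$ in the same way with $c_0=0$. Put $\kappa=e^{-8m}$ and

$$p^W\propto\gamma_0\otimes\gamma_0\otimes\frac{\delta_{-1}+\delta_1}2+\kappa\sum_{i,j=1}^MW_{ij}\,\gamma_i\otimes\gamma_j\otimes\delta_0.$$

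The support has radius $\sqrt{32m+1}\le4\sqrt d$. Let $u$ be the unit vector in direction $y$.

**Setting (b).** Points are $x=z$. Put $u=\mathbf 1/\sqrt d$ and

$$p^W\propto\sum_{x\text{ odd}}\delta_x+\sum_{i,j=1}^MW_{ij}\,\delta_{c_i}\otimes\delta_{c_j}.$$

**The reward.** In both settings,

$$\tfrac12x^\top Jx=-\frac\lambda2\langle u,x\rangle^2-\frac\epsilon4|x'-x''|^2.$$

Thus $J=-\lambda uu^\top-\epsilon\Pi$, where $\Pi$ is an orthogonal projection with $\Pi u=0$. This matrix has the required spectrum.

**Lemma 5.3.** If $W$ is admissible, then $p^W$ is 4-regular.

*Proof.* In setting (b), each $c_{ij}$ has exactly $m$ negative coordinates and so is even. Lemma 4.2 applies.

In setting (a), let $\Omega=\{z:|x'|,|x''|\le4\sqrt m\}$, a convex set, and define

$$h(z)=\kappa\sum_{i,j}W_{ij}e^{\langle c_{ij},z\rangle-m}.$$

On $\Omega$ we have $\langle c_{ij},z\rangle\le8m$, so $0\le h\le e^{-m}$. Since $|c_{ij}|^2=2m$, we also have $\nabla^2h\preceq2mh\,I$.

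Write $v=(v_z,v_y)$. Under $(p^W)_{v,t}$, the density of $z$ on $\Omega$ is proportional to

$$e^{\langle v_z,z\rangle-(1+t)|z|^2/2}\,\big(1+\rho h(z)\big),\qquad\rho=\frac{e^{t/2}}{\cosh v_y}.$$

If $t\le2m$, then $\rho h\le1$. The law of $z$ is then at most twice a 1-strongly log-concave law, so $\operatorname{Cov}(z)\preceq2I$. If $t>2m$, then

$$\nabla^2\log(1+\rho h)\preceq\frac{\rho\nabla^2h}{1+\rho h}\preceq2mI.$$

The law of $z$ is then itself 1-strongly log-concave, so $\operatorname{Cov}(z)\preceq I$.

Finally, $\operatorname{Var}(y)\le1$. The standard deviation in a unit direction $(a,a_y)$ is therefore at most $\sqrt2|a|+|a_y|\le\sqrt3$. ∎

**Lemma 5.4.** Let $W$ be admissible, and suppose its only nonzero diagonal entry is $W_{ii}=M^{-5}$. If the law of $\hat x$ is within $\sqrt d/12$ of $p^\star$ in $W_2$, then $c_i$ is the unique codeword nearest to $\hat x'$ with probability at least $3/4-4/M$.

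*Proof.* We first show that the $(i,i)$ component has mass at least $1-3/M$ under $p^\star$. Multiply each component of the unnormalized base by $e^{x^\top Jx/2}$.

In setting (b), the $(i,i)$ component has weight $M^{-5}$. The off-diagonal components have total weight at most $e^{-\epsilon m/4}\le M^{-6}$. Since $4\mid d$ and $\lambda\ge d^2$, the odd vertices have total weight at most $2^de^{-2\lambda/d}\le e^{-d}\le M^{-6}$. This proves the claim in (b).

In setting (a), we use the Gaussian integral

$$\mathbb E_{z\sim\mathcal N(c_{jk},I)}\,e^{-\epsilon|x'-x''|^2/4}=(1+\epsilon)^{-m/2}\exp\Big(-\frac{\epsilon|c_j-c_k|^2}{4(1+\epsilon)}\Big).$$

Measure weights in units of $\kappa(1+\epsilon)^{-m/2}$. The part with $y=\pm1$ has weight at most $e^{8m-\lambda/2}\le M^{-6}$. The off-diagonal components have total weight at most $e^{-\epsilon m/8}\le M^{-6}$.

Before truncation, the tilted $(i,i)$ component is Gaussian with mean $c_{ii}$ and covariance at most $I$. Each of $|x'|^2$ and $|x''|^2$ has mean at most $2m$, so Markov's inequality gives $\Omega$ probability at least $3/4$. This component thus has weight at least $\frac34M^{-5}$, which proves the claim in (a).

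For $j\ne i$, put $n_j=(c_i-c_j)/|c_i-c_j|$. Then $\langle n_j,c_i\rangle=|c_i-c_j|/2\ge\sqrt m/2$. Under the $(i,i)$ component, we have

$$\langle n_j,x'\rangle\ge\sqrt m/4\quad\text{for all }j\ne i$$

except with probability $\frac43Me^{-m/32}\le1/M$. In (a) this is a Gaussian tail bound, and in (b) the event always holds.

Since $\sqrt d/12\le\sqrt m/8$, an optimal coupling with $x\sim p^\star$ has $|\hat x-x|<\sqrt m/4$ with probability at least $3/4$. When all these events hold, $\langle n_j,\hat x'\rangle>0$ for every $j\ne i$. The codewords have equal norms, so $c_i$ is the nearest one. ∎

**Proof of Theorem 5.1.** Given bilinear access to the matrix $Y$ of Lemma 5.2, set

$$W=\frac{\mathbf 1\mathbf 1^\top-I}{2M^2}+\frac Y{2M^3}.$$

Its only nonzero diagonal entry is $W_{i^\star i^\star}=M^{-5}$. Except with probability $2M^2e^{-M^2/2}\le1/M$, every entry of $\Gamma$ has magnitude at most $M$. In that case the off-diagonal entries of $W$ lie in $[0,M^{-2}]$, and $W$ is admissible.

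The mean of $(p^W)_{v,t}$ is determined by the integrals of the $d+1$ functions

$$e^{\langle v,x\rangle-t|x|^2/2},\qquad x_ke^{\langle v,x\rangle-t|x|^2/2}\quad(k\in[d])$$

against the unnormalized base. Each function factors over $x'$, $x''$ and, in setting (a), $y$. Each integral is therefore a known constant plus $a^\top Wa'$, for known vectors $a,a'$. So $d+1$ bilinear queries to $Y$ simulate one score query exactly.

Run the sampler with this simulation and output the index of the codeword nearest to $\hat x'$. Abort if the simulation is undefined or exceeds $N$ score queries, which can happen only when $W$ is inadmissible. By Lemmas 5.3 and 5.4, we find $i^\star$ with probability at least $3/4-5/M$. Lemma 5.2 now gives

$$\frac{2N(d+1)+2}M\ge\frac34-\frac5M.$$

Since $M\ge64$ and $d\ge6400$, we conclude that $N\ge M/(4(d+1))\ge e^{\epsilon m/48}/(5d)$. ∎

## 6 Steering at the rates of the lower bounds is possible

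In this section we show that neither rate in Theorem 5.1 can be improved.

**Theorem 6.1.** Fix $r$ and $\chi$. Let $p$ be $\chi$-regular and let

$$J=B+L_+^\top L_+-L^\top L,\qquad\|B\|\le\frac1{4\chi},\qquad L_+,L\in\mathbb R^{r\times d},\qquad\lambda=\|L\|^2.$$

Then $p^\star$ can be sampled with $W_2$ error $\eta$ in time $e^{O(\lambda)}\operatorname{poly}(d,C,\|L_+\|,|b|,1/\eta)$. If $p$ is supported on $\{\pm1\}^d$, the factor $e^{O(\lambda)}$ improves to $e^{O(\sqrt\lambda)}$. The constants and the degree of the polynomial depend only on $r$ and $\chi$.

The square root comes from a tradeoff. Suppose the outlier direction is spread evenly over $k$ coordinates. We can enumerate those coordinates at cost $2^k$. Alternatively, the next lemma shows that rejection sampling costs only $e^{O(\lambda/k)}\operatorname{poly}(d)$. The two costs meet at $k\approx\sqrt\lambda$.

### 6.1 A small-ball bound from bounded covariance

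Let $\mu$ have bounded support and satisfy $\operatorname{Cov}(\mu_v)\preceq\bar\chi I$ for all $v$. Define

$$F(v)=\log\mathbb E_\mu e^{\langle v,x\rangle-|Lx|^2/2},\qquad G(v)=\min_{s\in\mathbb R^r}\Big\{\log\mathbb E_\mu e^{\langle v-L^\top s,x\rangle}+\frac{|s|^2}2\Big\},\qquad H=G-F.$$

The minimizer $s(v)$ is unique by strong convexity, and smooth by the implicit function theorem. Let $\tilde\mu_v=\mu_{v-L^\top s(v)}$, with mean $\bar x$ and covariance $\Sigma$. Stationarity gives $s(v)=L\bar x$. Completing the square then yields

$$e^{-H(v)}=\mathbb E_{\tilde\mu_v}e^{-|L(x-\bar x)|^2/2}.\tag{1}$$

By Jensen's inequality we recover the bound of [KLR22]:

$$0\le H(v)\le\tfrac12\operatorname{Tr}(L\Sigma L^\top)\le r\bar\chi\lambda/2.\tag{2}$$

On the hypercube, the largest column of $L$ can replace its operator norm.

**Lemma 6.2.** Suppose in addition that $\mu$ is supported on $\{\pm1\}^d$, with $d\ge3$. Suppose that $|Le_i|\le\delta$ for every coordinate $i$ that is not constant under $\mu$. Then for all $v$,

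$$e^{H(v)}\le4d^{2r\bar\chi}\exp\big(72(r\bar\chi+1)^2\delta^2\big).$$

*Proof.* Let $H^*=\sup_vH(v)$, which is finite by (2). We move $v$ to a random field $V$ that nearly determines a vertex. We show that the move preserves $e^H$ on average up to a polynomial factor, and that $H(V)$ is small when $\tilde\mu_V$ concentrates near that vertex.

*Step 1: a differential inequality.* Differentiating the stationarity condition gives

$$\nabla G=\bar x,\qquad\nabla^2G=\Sigma-\Sigma L^\top(I+L\Sigma L^\top)^{-1}L\Sigma.$$

With $A=L\Sigma^{1/2}$, the subtracted matrix is $\Sigma^{1/2}A^\top(I+AA^\top)^{-1}A\Sigma^{1/2}$. It lies between $0$ and $\Sigma$ and has rank at most $r$. So $G$ is convex and $\Delta G\ge\operatorname{Tr}\Sigma-r\bar\chi$.

On the hypercube, $\operatorname{Tr}\Sigma+|\bar x|^2=d$. Hence $\Delta e^G\ge(d-r\bar\chi)e^G$. The first two derivatives of $G$ are bounded, so the heat equation gives, for $\xi\sim\mathcal N(0,I)$ and $T>0$,

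$$\mathbb E\,e^{G(v+\sqrt T\xi)}\ge e^{G(v)+(d-r\bar\chi)T/2}.\tag{3}$$

*Step 2: a change of measure.* Fix $v$ and set $T=4\log d$. Let $\nu\propto e^{-|Lx|^2/2}\mu$. Draw $X\sim\nu_v$ independently of $\xi$, and put $V=v+TX+\sqrt T\xi$.

Since $|X|^2=d$, the conditional law of $X$ given $V$ is $\nu_V$. For the same reason, the law of $V$ has density $e^{F(V)-F(v)-Td/2}$ with respect to the law of $v+\sqrt T\xi$. Thus (3) becomes

$$\mathbb E\,e^{H(V)}\ge d^{-2r\bar\chi}e^{H(v)}.\tag{4}$$

Let $\hat x=\operatorname{sgn}(V-v)$. Given $X$, its coordinates disagree with those of $X$ independently, each with probability at most $e^{-T/2}=d^{-2}$. Therefore

$$\mathbb E\,d^{\,d_H(X,\hat x)}\le(1+1/d)^d\le e.\tag{5}$$

*Step 3: comparison with the supremum.* Put $k(V)=\mathbb E_{x\sim\tilde\mu_V}d_H(x,\hat x)$ and $w=-\frac12(\log d)\hat x$. Every vertex $x$ satisfies $\langle w,x-\hat x\rangle=(\log d)\,d_H(x,\hat x)$. By convexity of $G$ and the definition of $F$,

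$$G(V+w)\ge G(V)+\langle w,\hat x\rangle+k(V)\log d,$$

$$F(V+w)=F(V)+\langle w,\hat x\rangle+\log\mathbb E\big[d^{\,d_H(X,\hat x)}\mid V\big].$$

Subtract these, use $H(V+w)\le H^*$, exponentiate and take expectations. By (5),

$$\mathbb E\big[e^{H(V)}d^{\,k(V)}\big]\le e^{1+H^*}.\tag{6}$$

*Step 4: splitting on $k(V)$.* Let $K=2r\bar\chi+2$. By (6) and $d\ge3$, the event $k(V)>K$ contributes at most $\frac12d^{-2r\bar\chi}e^{H^*}$ to $\mathbb E\,e^{H(V)}$.

Suppose instead that $k(V)\le K$. The mean $\bar x$ of $\tilde\mu_V$ satisfies $\|\bar x-\hat x\|_1=2k(V)\le2K$. By Markov's inequality, $x\sim\tilde\mu_V$ has $\|x-\hat x\|_1\le4K$ with probability at least $1/2$. The vector $x-\bar x$ vanishes on constant coordinates, so on this event $|L(x-\bar x)|\le6K\delta$. By (1), $e^{H(V)}\le2e^{18K^2\delta^2}$.

Inserting both cases into (4) gives

$$e^{H(v)}\le2d^{2r\bar\chi}e^{18K^2\delta^2}+\tfrac12e^{H^*}.$$

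Take the supremum over $v$ and rearrange. ∎

### 6.2 Analysis of the sampler

Let $f(x)=e^{-|Lx|^2/2}$. We now sample from $\nu\propto f\mu$ using a tilt sampler for $\mu$. For a general base, set

$$S=\emptyset,\qquad\Lambda=e^{r\bar\chi\lambda/2}.$$

On the hypercube we may assume $d\ge3$ by appending constant coordinates, and we set

$$S=\{i:|Le_i|^2>\sqrt\lambda\},\qquad\Lambda=4d^{2r\bar\chi}\exp\big(72(r\bar\chi+1)^2\sqrt\lambda\big).$$

Since $\|L\|_F^2\le r\lambda$, we have $|S|\le r\sqrt\lambda$.

Let $D=\max(1,C\sqrt\lambda)$ and $R=2D^2+|S|$. Let $\mathcal S$ be a $(1/D)$-net of the radius-$D$ ball in $\mathbb R^r$, of size $O(D^2)^r$. For $a\in\{\pm1\}^S$ and $s\in\mathcal S$, define

$$g_{a,s}(x)=\exp\Big(-\langle s,Lx\rangle+\frac{|s|^2}2-\frac R2\sum_{i\in S}(1-a_ix_i)\Big).$$

Each $g_{a,s}\mu$ is proportional to a linear tilt of $\mu$. Also, $g_{a,s}(x)\ge f(x)$ whenever $x_S=a$.

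> **Algorithm 1: Sampling with negative outliers** (internal accuracy $\zeta\le1/20$)
>
> 1. Estimate every $\mathbb E_\mu g_{a,s}$ within a factor $1\pm\zeta$, with total failure probability $\zeta$, using Theorem 2.2.
> 2. For each $a$, let $s_a$ minimize the estimate. Set $g=\sum_ag_{a,s_a}$.
> 3. Choose $a$ with probability proportional to the estimate of $\mathbb E_\mu g_{a,s_a}$. Draw $x$ from the corresponding linear tilt with accuracy $\zeta$. On the hypercube, round $x$ to a vertex.
> 4. Return $x$ with probability $f(x)/g(x)$, and otherwise go to step 3. After $N_0=\lceil10\Lambda\log(1/\zeta)\rceil$ rejections, return the last proposal.

**Lemma 6.3.** $\displaystyle\sum_a\min_{s\in\mathcal S}\mathbb E_\mu g_{a,s}\le9\Lambda\,\mathbb E_\mu f.$

*Proof.* Suppose the event $x_S=a$ has positive probability. The conditional law on this event is a limit of linear tilts of $\mu$, so it satisfies the same covariance bound. Apply (2) to it in the general case, and Lemma 6.2 with $\delta^2=\sqrt\lambda$ on the hypercube. In both cases $e^{H(0)}\le\Lambda$.

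The minimizer $s=L\bar x$ lies in the radius-$D$ ball. On that ball, $-\langle s,Lx\rangle+|s|^2/2$ is $2D$-Lipschitz in $s$ and is at most $3D^2/2$. Passing to the net therefore loses at most a factor $e^2$, and

$$\min_{s\in\mathcal S}\mathbb E_\mu g_{a,s}\le e^2\Lambda\,\mathbb E_\mu\big[f\,\mathbf 1_{x_S=a}\big]+e^{3D^2/2-R}.$$

This also holds when the event has probability zero. Summed over $a$, the last terms contribute at most $e^{-D^2/2}\le\mathbb E_\mu f$. Finally, $e^2\Lambda+1\le9\Lambda$. ∎

**Proof of Theorem 6.1.** Let $\mu$ be any linear tilt of the law proportional to $e^{x^\top Bx/2}p$. By Lemma 3.2, it has an efficient tilt sampler and we may take $\bar\chi=2\chi$.

Condition on the estimates in step 1 being accurate. Consider the ideal version of Algorithm 1, whose proposals have law exactly proportional to $g\mu$. Since $g\ge f$, an accepted proposal has law $\nu$. By Lemma 6.3, each proposal is accepted with probability at least $1/(10\Lambda)$. So all $N_0$ trials fail with probability at most $\zeta$.

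Now couple the ideal and actual runs. On the hypercube, rounding turns $W_2$ error $\zeta$ into total variation error at most $\zeta^2$, and the mixture weights have total variation error $O(\zeta)$. The runs therefore agree except with probability $O(N_0\zeta)$.

In the general case there is a single mixture component, and $f/g=e^{-|Lx-s|^2/2}$ is $\sqrt\lambda$-Lipschitz. Couple the proposals optimally and use the same uniform variables for acceptance. All decisions agree except with probability $N_0\sqrt\lambda\,\zeta$. The runs on which they agree contribute at most $N_0\zeta^2$ to the mean squared error.

In both cases the squared $W_2$ error is $O\big(C^2N_0(1+\sqrt\lambda)\zeta\big)$. Taking $1/\zeta=\operatorname{poly}(\Lambda,C,\lambda,1/\eta)$ makes this at most $\eta^2$. The running time is polynomial in $2^{|S|}$, $\Lambda$, $d$, $C$, $\lambda$ and $1/\eta$.

Because $\mu$ was an arbitrary linear tilt, we have built a tilt sampler for the law proportional to $e^{b^\top x+x^\top Bx/2-|Lx|^2/2}p$. Part 3 of Theorem 2.2 then adds the positive outliers at polynomial cost. ∎

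## 7 Conclusion

Over regular bases, the positive result of [MRR26a] extends from low rank to approximately low rank. It extends to negative outliers only up to size $\Theta(\log d)$, or $\Theta(\log^2d)$ on the hypercube, even with exact scores. The obstruction is that a negative outlier can uncover a rare, irregular part of the base, on which even a weak bulk is hard.

Our bounds match for each fixed bulk width $\epsilon$. The exponents in the lower bounds shrink with $\epsilon$, while those in the upper bounds do not, and we have not determined the joint dependence on $\epsilon$ and $\lambda$. Our hard bases are not product measures, so the lower bounds make no claim about Ising models themselves.

## References

[AKV24] N. Anari, F. Koehler, T.-D. Vuong. Trickle-down in localization schemes and applications. STOC 2024.

[BB19] R. Bauerschmidt, T. Bodineau. A very simple proof of the LSI for high temperature spin systems. J. Funct. Anal., 2019.

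[BH24] J. Bruna, J. Han. Posterior sampling with denoising oracles via tilted transport. arXiv:2407.00745.

[BL76] H. Brascamp, E. Lieb. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. J. Funct. Anal., 1976.

[CCL+23] S. Chen, S. Chewi, J. Li, Y. Li, A. Salim, A. Zhang. Sampling is as easy as learning the score. ICLR 2023.

[DKS24] I. Doron-Arad, A. Kulik, H. Shachnai. Lower bounds for matroid optimization problems with a linear constraint. ICALP 2024.

[DM19] A. Durmus, É. Moulines. High-dimensional Bayesian inference via the unadjusted Langevin algorithm. Bernoulli, 2019.

[EKZ22] R. Eldan, F. Koehler, O. Zeitouni. A spectral condition for spectral gap: fast mixing in high-temperature Ising models. Probab. Theory Related Fields, 2022.

[Eld13] R. Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. GAFA, 2013.

[GJP+24] S. Gupta, A. Jalal, A. Parulekar, E. Price, Z. Xun. Diffusion posterior sampling is computationally intractable. ICML 2024.

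[Gur08] L. Gurvits. Van der Waerden/Schrijver–Valiant like conjectures and stable (aka hyperbolic) homogeneous polynomials. Electron. J. Combin., 2008.

[KLR22] F. Koehler, H. Lee, A. Risteski. Sampling approximately low-rank Ising models: MCMC meets variational methods. COLT 2022.

[Liu26] J. Liu. Smoothed score queries and the complexity of sampling. arXiv:2605.27769.

[MRR26a] A. Moitra, A. Risteski, D. Rohatgi. Steering diffusion models with quadratic rewards: a fine-grained analysis. arXiv:2602.16570.

[MRR26b] A. Moitra, A. Risteski, D. Rohatgi. The tractability landscape of diffusion alignment: regularization, rewards, and computational primitives. arXiv:2605.11361.

[MS25] D. Mikulincer, Y. Sohn. Fast mixing in Ising models with a negative spectral outlier via Gaussian approximation. arXiv:2512.22803.

[RWZ20] C. Rashtchian, D. Woodruff, H. Zhu. Vector-matrix-vector queries for solving linear algebra, statistics, and graph problems. APPROX/RANDOM 2020.

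[SER18] M. Simchowitz, A. El Alaoui, B. Recht. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. STOC 2018.

[XP26] Z. Xun, E. Price. Query lower bounds for diffusion sampling. arXiv:2604.10857.

## Appendix A: Omitted details from Section 3

**Proof of Lemma 3.2.** Set $t=1/(4\chi)$ and $P=(B+tI)^{1/2}$, so that $\|P\|^2\le1/(2\chi)$. Then $\mu_v\propto e^{\langle v,x\rangle+|Px|^2/2}p_{0,t}$. By the Hubbard–Stratonovich transform, $\mu_v$ is the mixture of the laws $p_{v+Pz,t}$, where $z$ has density proportional to $e^{-U(z)}$ and

$$U(z)=\frac{|z|^2}2-\log\mathbb E_{p_{0,t}}e^{\langle v+Pz,x\rangle}.$$

Let $\bar x_z$ and $\Sigma_z$ be the mean and covariance of $p_{v+Pz,t}$. Then

$$\nabla U=z-P\bar x_z,\qquad\tfrac12I\preceq\nabla^2U=I-P\Sigma_zP\preceq I.$$

For a unit vector $a$, the gradient of $z\mapsto\langle a,\bar x_z\rangle$ is $P\Sigma_za$, which has squared norm at most $\chi/2$. By Brascamp–Lieb, this function has variance at most $\chi$. The law of total variance gives $\operatorname{Cov}(\mu_v)\preceq2\chi I$.

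One score query evaluates $\nabla U$. Since $|\nabla U(0)|\le C$, the minimizer of $U$ has norm at most $2C$. The unadjusted Langevin algorithm started at zero therefore samples $z$ with $W_2$ error $\zeta$ in $\operatorname{poly}(d,C,1/\zeta)$ steps [DM19].

The oracle for $p$ also gives an oracle for $p_{0,t}$, because $(p_{0,t})_{w,t'}=p_{w,t+t'}$. So part 1 of Theorem 2.2 samples $p_{v+Pz,t}$ with error $\zeta$. The map $w\mapsto p_{w,t}$ is $C$-Lipschitz in total variation, and $W_2^2\le4C^2\,\mathrm{TV}$ on the ball. The total error is at most $\zeta+2C\sqrt{C\zeta}$, which is at most $\eta$ for an inverse-polynomial choice of $\zeta$. ∎
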